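# Horizon Lower Bounds for Noninvasive Receding Horizon Consensus of Linear Agents without Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed receding horizon control (RHC) scheme of Li and Yan, each agent tracks the present states of its neighbors, held constant over a horizon of $N$ steps. We ask when common weights can make this scheme reach consensus noninvasively, so that agents in agreement apply no input. For identical $m$-input agents whose state matrix $A$ has no eigenvalue at $1$, we prove a graph-dependent bound on $|\det A|$. On graphs with a leader and on non-complete undirected graphs, it gives $N>|\det A|^{1/m}$. For one input, the graph-dependent bound is best possible for every $N\ge2$ and every digraph with a spanning tree. We also prove a bound that no horizon can overcome. On the two classes of graphs above, a single-input agent of order $n$ whose eigenvalues are at distance at least $\eta\in(0,1]$ from $1$ must satisfy $|\det A|=O(n^4\log(2n/\eta))$.

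## I. INTRODUCTION

RHC is an attractive way to design consensus protocols because each agent obtains its input from a local optimization. The least demanding schemes exchange one state per step and hold it constant over the prediction horizon. This paper determines limits on what such a scheme can do for unstable agents.

For integrators, optimization against held neighbor states is well understood. Ferrari-Trecate *et al.* [2] treat single and double integrators, and Jiao *et al.* [3] obtain a diffusive protocol for single integrators from discounted tracking problems. Noroozi [4] adds convex hull constraints and gives sufficient horizons for integrator models. Li and Yan [1] formulate the unconstrained scheme for general linear agents. They compute its gains, reduce consensus to a simultaneous stabilization problem, and state sufficient conditions on the weights. Later work on general linear agents changes the scheme, for example through inverse optimal costs [5] or the exchange of predicted trajectories [6].

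A second line of work concerns relative-state protocols. These are *noninvasive*: the input vanishes at agreement, so the network keeps the natural motion of its agents [7]. Consider controllable single-input agents with no eigenvalue inside the unit circle. You and Xie [8] prove that some common static relative-state gain gives consensus if and only if

$$|\det A|\,\min_{t\in\mathbb R}\max_{i\ge2}|1-t\lambda_i|<1,\tag{1}$$

where the $\lambda_i$ are the nonzero Laplacian eigenvalues. Gu *et al.* [9] connect this question with gain margins.

The gains in [1] are produced by an optimization, so it is not clear how much of the range (1) they can reach. We know of no earlier lower bound on the horizon of this scheme that holds for all weights. For agents with common weights and no eigenvalue at $1$, we prove three results on noninvasive consensus.

- **A lower bound.** For one input, (1) must hold with $t$ restricted to $[0,1-1/N]$, and a similar condition holds for $m$ inputs. On graphs with a leader and on non-complete undirected graphs, $N>|\det A|^{1/m}$. When $A$ has no stable mode, the horizon must therefore be exponential in the topological entropy per input.
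- **Sharpness.** For one input, the restricted form of (1) is best possible for every $N\ge2$ and every digraph with a spanning tree. For several inputs we prove sharpness on a class that includes all acyclic graphs.
- **A bound for all horizons.** For one input, $N$ can be replaced in the bound by a quantity of order $n^3\min\{\log 2N,\ n\log(2n/\eta)\}$. Hence some agents satisfying (1) admit no horizon and no weights at all.

If the graph has a leader and $A$ has no stable mode, consensus itself forces noninvasiveness. The bounds then apply to consensus as defined in [1].

Section II states the problem, and Section III derives identities for the gains. Section IV proves the three results. Section V gives two case studies, and Section VI concludes.

*Notation.* We write $\|x\|_P^2=x^{\rm T}Px$, and ${\rm col}(\cdot)$ stacks its arguments. Symmetric matrices are ordered by definiteness. A matrix or polynomial is *stable* if its eigenvalues or roots lie in the open unit disk. For a polynomial $a$, $\|a\|_1$ is the sum of the moduli of its coefficients. The letter $C$ denotes absolute constants that may change from line to line.

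## II. PROBLEM FORMULATION

We study $M\ge2$ identical agents

$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m,$$

with $(A,B)$ controllable and $B$ of full column rank. They communicate over a fixed digraph $\mathcal G$, which is always assumed to contain a spanning tree. Let $\mathcal N_i$ be the set of neighbors of agent $i$, and let $r_i$ be the average of their states. An agent without neighbors is a *leader* and applies no input.

The normalized Laplacian $\Gamma$ is defined by $(\Gamma x)_i=x_i-r_i$, with a zero row for a leader. Its eigenvalues are $\lambda_1=0$ and nonzero numbers $\lambda_2,\dots,\lambda_M$ with $|1-\lambda_i|\le1$.

We use the design rule $R_i=|\mathcal N_i|R$ of [1] and, as in the examples there, common state weights. After division by $|\mathcal N_i|$ and removal of constant terms, the local problem of [1] is the following.

**Problem 1.** Given $\hat x_0=x_i$ and $r_i$, minimize

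$$\sum_{k=0}^{N-1}\|\hat u_k\|_R^2+\sum_{k=1}^{N}\|\hat x_k-r_i\|_{Q_k}^2\quad\text{subject to}\quad \hat x_{k+1}=A\hat x_k+B\hat u_k,$$

where $Q_k=Q$ for $k<N$, and $Q,Q_N,R>0$.

The agent applies the first optimal input, which has the form $u_i=-Kx_i+Lr_i$. We call $(N,Q,Q_N,R)$ a *design*.

**Definition 1.** A design achieves *consensus* if $x_i(k)-x_j(k)\to0$ for all $i,j$ and all initial states. It is *noninvasive* if $K=L$. It *synchronizes* the agents if it has both properties.

The following decomposition is standard [1], [8].

**Lemma 1.** A noninvasive design synchronizes the agents if and only if $A-\lambda_iBK$ is stable for $i=2,\dots,M$.

**Remark 1.** Suppose there is a leader and $A$ has no eigenvalue inside the unit circle. Under consensus all agents approach the leader's trajectory $A^kx(0)$, so $B(K-L)A^k\to0$. The rows of these matrices span an $A$-invariant space on which $A$ is stable. This space must be trivial, and so $K=L$.

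**Remark 2.** Without a leader, consensus alone need not constrain the horizon. Suppose $|1-\lambda_i|<1$ for all $i\ge2$. Choose $F$ and $P>0$ such that $A-BF$ is a strict contraction in $\|\cdot\|_P$. Take $N=1$, $Q_N=P$ and $R\to0$.

The matrices $A-BK+(1-\lambda_i)BL$ that govern disagreement tend to $(I-\Pi)A+(1-\lambda_i)\Pi$, where $\Pi$ is the $P$-orthogonal projection onto the range of $B$. This limit is a strict contraction on its invariant subspace $\ker\Pi$, and it acts as $1-\lambda_i$ on the quotient. Consensus therefore holds for small $R$.

The agreed motion is then set by the weights. For instance, with the data $A=2$, $B=R=1$, $Q=2$, $Q_N=6$, $N=3$ of the scalar example in [1], agents in agreement obey $x(k+1)=\frac{232}{287}x(k)$ and tend to zero.

## III. STRUCTURE OF THE RHC PROTOCOL

Replacing $B$ by $BR^{-1/2}$, we assume $R=I$. Define

$$\Phi_k=[A^{k-1}B,\dots,B,0,\dots,0]\in\mathbb R^{n\times Nm},\qquad H=I+\sum_{k=1}^N\Phi_k^{\rm T}Q_k\Phi_k.$$

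Let $E={\rm col}(I_m,0,\dots,0)$ and $J={\rm col}(I_m,\dots,I_m)$. The minimizer in Problem 1 is $H^{-1}\sum_k\Phi_k^{\rm T}Q_k(r_i-A^kx_i)$. Hence

$$K=\sum_{k=1}^NF_kA^k,\qquad L=\sum_{k=1}^NF_k,\qquad F_k=E^{\rm T}H^{-1}\Phi_k^{\rm T}Q_k.\tag{2}$$

Our bounds come from comparing the two $m\times m$ matrices

$$X=E^{\rm T}H^{-1}E,\qquad Z=E^{\rm T}H^{-1}J.$$

**Lemma 2.** Every design has the following properties.

(a) $0<X\le I$ and $ZZ^{\rm T}\le NX$.

(b) $\det(A-\lambda BK)=\det A\cdot\det\big(I-\lambda(I-X)\big)$ for all $\lambda\in\mathbb C$.

(c) If $1$ is not an eigenvalue of $A$, then $(K-L)(A-I)^{-1}B=I-Z$.

*Proof.* Since $H\ge I$, we have $0<X\le I$ and $J^{\rm T}H^{-1}J\le NI$. The Cauchy–Schwarz inequality for the inner product defined by $H^{-1}$ gives $(p^{\rm T}Zq)^2\le N\,p^{\rm T}Xp$ whenever $\|q\|=1$. This proves (a).

By (2), $\sum_kF_k\Phi_k=E^{\rm T}(I-H^{-1})$. Put $\tilde K=\sum_kF_kA^{k-1}$. Multiplying the identity on the right by $E$ gives $\tilde KB=I-X$. Since $A-\lambda BK=(I-\lambda B\tilde K)A$, (b) follows. Multiplying instead by $J$, and using $\Phi_kJ=(A^k-I)(A-I)^{-1}B$, gives (c). ∎

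For $m=1$, put $S=1/X$. Let $v={\rm col}(v_0,\dots,v_{N-1})$ minimize $v^{\rm T}Hv$ subject to $v_0=1$, and let $\xi_k=\Phi_kv$. Then

$$Hv=SE,\qquad v_0=1,\qquad F_k=\xi_k^{\rm T}Q_k/S,\qquad Z=\frac1S\sum_{k=0}^{N-1}v_k.\tag{3}$$

The first two equations determine $v$ and $S$ uniquely, and the minimum value is $S$.

## IV. HORIZON ANALYSIS

This section proves the lower bound, then its sharpness, and finally the bound that holds for all horizons.

### A. Lower Bound on the Horizon

For real $s\ge1$, define

$$\beta_m(s)=\min_{t_1,\dots,t_m\in[0,\,1-1/s]}\ \max_{i\ge2}\ \prod_{l=1}^m|1-t_l\lambda_i|.$$

**Theorem 1.** Suppose $1$ is not an eigenvalue of $A$. If a design with horizon $N$ synchronizes the agents, then

$$|\det A|\,\beta_m(N)<1.$$

*Proof.* Since $K=L$, Lemma 2(c) gives $Z=I$. Lemma 2(a) then gives $I/N\le X\le I$, so the eigenvalues $t_1,\dots,t_m$ of $I-X$ lie in $[0,1-1/N]$. As in [8], we now use that a stable matrix has determinant of modulus less than one. By Lemmas 1 and 2(b), $|\det A|\prod_l|1-t_l\lambda_i|<1$ for every $i\ge2$. ∎

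**Corollary 1.** Under the assumptions of Theorem 1, $|\det A|^{1/m}(1/N-1/M)<1$. Moreover, $N>|\det A|^{1/m}$ whenever

$${\rm Re}\,\lambda_i\le1\quad\text{for some }i\ge2.\tag{4}$$

Condition (4) holds if $\mathcal G$ has a leader, or if it is undirected and not complete.

*Proof.* Let $0\le t\le1-1/N$. Since ${\rm tr}\,\Gamma\le M$, some $\lambda_i$ with $i\ge2$ has real part at most $M/(M-1)$. If $M>N$, this gives

$$|1-t\lambda_i|\ge\frac{M-N}{N(M-1)}\ge\frac1N-\frac1M.$$

If $M\le N$, the first claim is trivial. Under (4), the same argument gives $|1-t\lambda_i|\ge1/N$.

With a leader, ${\rm tr}\,\Gamma=M-1$, which implies (4). In an undirected graph, two nonadjacent nodes give a principal submatrix $I_2$ of the symmetric normalized Laplacian, which is similar to $\Gamma$. Eigenvalue interlacing then implies (4). ∎

**Remark 3.** The obstruction survives when $K=L$ holds only approximately. Let $A_c=A-B(K-L)$, and suppose $1$ is not an eigenvalue of $A$. Lemma 2(c) gives $\det(A_c-I)=\det(A-I)\det Z$. Parts (a) and (b) then show that every design satisfies

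$$|\det A|\,\det(A_c-I)^2\le N^m\,|\det(A-BK)|\,\det(A-I)^2.$$

For example, if $A-BK$ is stable and $|\det(A_c-I)|\ge\frac12|\det(A-I)|$, then $|\det A|<4N^m$.

### B. Sharpness of the Bound

For $N\ge2$, the choice $t=1/2$ shows that $\beta_1(N)<1$.

**Theorem 2.** Let $N\ge2$, and let $\delta>1$ satisfy $\delta\beta_1(N)<1$. There is a controllable single-input pair of order $n=2N-2$, with $\det A=\delta$, that is synchronized over $\mathcal G$ by a design with horizon $N$. All eigenvalues of $A$ lie strictly outside the unit circle and at distance at least $2/n$ from $1$.

The proof rests on two lemmas. The first solves an inverse optimal control problem, in the spirit of Kalman [10].

**Lemma 3.** Let $m=1$ and $n\ge N\ge2$, and let $A$ be invertible. Suppose a row $K_0$ satisfies

$$K_0A^{-1}B=1,\qquad K_0A^jB=-\frac1{N-1}\quad(0\le j\le N-2).\tag{5}$$

Then, for every $t\in(0,1-1/N)$, the row $tK_0$ is a limit of gains of noninvasive designs with horizon $N$.

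*Proof.* Put

$$S=\frac1{1-t},\qquad c=\frac{S-1}{N-1}\in(0,1),\qquad v={\rm col}(1,c,\dots,c),\qquad \xi_k=\Phi_kv.$$

For $j\le N$, the vectors $\xi_1,\dots,\xi_j$ form a basis of $\mathcal K_j={\rm span}(B,\dots,A^{j-1}B)$. We first construct rows $\mu_k$, and then weights with $\xi_k^{\rm T}Q_k=\mu_k$.

*Step 1: restrictions of the rows.* Let $0<\epsilon<c-c^2$. For $k<N$, define $\mu_k$ on $\mathcal K_{N-1}$ by $\mu_k\xi_k=\epsilon$ and $\mu_k\xi_l=0$ for $l\ne k$. Since $\Phi_N$ maps $\mathbb R^N$ bijectively onto $\mathcal K_N$, we can define $\mu_N$ on $\mathcal K_N$ by

$$v^{\rm T}+\sum_{k=1}^N\mu_k\Phi_k=SE^{\rm T}.\tag{6}$$

Multiplying (6) by $v$, $E$ and $J$ gives, respectively,

$$\mu_N\xi_N=(N-1)(c-c^2-\epsilon)>0,\qquad \sum_k\mu_kA^{k-1}B=S-1,\qquad \sum_k\mu_k\Phi_kJ=0.\tag{7}$$

Let $\nu_j=\sum_{k>j}\mu_k$ for $0\le j\le N-1$. So far $\nu_j$ is defined on a subspace $V_j$, where $V_j=\mathcal K_{N-1}$ for $j<N-1$ and $V_{N-1}=\mathcal K_N$. Any extensions of the $\nu_j$ to $\mathbb R^n$ give extensions of the $\mu_k$ by taking differences.

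*Step 2: the gain.* As $\epsilon\to0$, equation (6) gives $\nu_0A^jB\to-c=StK_0A^jB$ for $0\le j\le N-2$. The vectors $A^{-1}B,B,\dots,A^{N-2}B$ are independent. We can therefore extend $\nu_0$ so that $\nu_0A^{-1}B=S-1$ and $\nu_0/S\to tK_0$.

*Step 3: noninvasiveness.* Extend the other $\nu_j$ arbitrarily, and put $\rho=\sum_{j=0}^{N-1}\nu_jA^{j-1}$. By (7),

$$\rho AB=\sum_k\mu_k\Phi_kJ=0,\qquad \rho(A-I)B=\sum_k\mu_kA^{k-1}B-\nu_0A^{-1}B=0.$$

Thus $\rho$ vanishes on $\mathcal K_2$. By linear duality, changing the extensions of $\nu_1,\dots,\nu_{N-1}$ can add to $\rho$ any row that vanishes on

$$\mathcal W=\{x:\ A^{j-1}x\in V_j\ \text{ for }1\le j\le N-1\}.$$

We claim that $\mathcal W\subseteq\mathcal K_2$. This is immediate for $N=2$. For $N\ge3$, a nonzero $x\in\mathcal W$ equals $\psi(A)B$ for a polynomial $\psi$ of degree $d\le N-2$. If $d\ge2$, the condition for $j=N-d$ requires $A^{N-1-d}x\in\mathcal K_{N-1}$, which is false. This proves the claim, so the extensions can be chosen with $\rho=0$.

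*Step 4: the weights.* Let $\Xi$ and $U$ be matrices of equal size with $U^{\rm T}\Xi=\kappa I$, $\kappa>0$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $\Xi$. Then

$$P=\kappa^{-1}UU^{\rm T}+\Pi\quad\text{satisfies}\quad P>0,\quad P\Xi=U.\tag{8}$$

Apply (8) with $\Xi=[\xi_1,\dots,\xi_{N-1}]$ and $U=[\mu_1^{\rm T},\dots,\mu_{N-1}^{\rm T}]$ to obtain $Q$. Apply it with $\xi_N$ and $\mu_N^{\rm T}$ to obtain $Q_N$.

With $R=1$, equation (6) now reads $Hv=SE$, so $F_k=\mu_k/S$ by (3). Equation (2) gives $K-L=\rho A(A-I)/S=0$ and $L=\nu_0/S\to tK_0$. ∎

The second lemma constructs the agent. Its use of an all-pass loop is borrowed from gain margin optimization [11].

**Lemma 4.** Let $N\ge2$ and $\delta>1$. There are a controllable pair with the order, determinant and eigenvalue locations stated in Theorem 2, and a row $K_0$ satisfying (5), such that $A-\theta BK_0$ is stable for every $\theta\in\mathbb C$ with $\delta|1-\theta|<1$.

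*Proof.* Let $d=N-1$, and define

$$p(z)=\sum_{j=0}^d\frac jd\,z^j,\qquad q(z)=\sum_{j=0}^d\Big(1-\frac jd\Big)z^j,$$

$$f(z)=p(z)(z^d+1/\delta),\qquad g(z)=q(z)(z^d+\delta)=\delta z^{2d}f(1/z).$$

The coefficients of $p(z)/z$ are positive and strictly increasing. By the Eneström–Kakeya theorem, the monic polynomial $f$ is stable. Hence $g$ has no root in the closed unit disk. Also $\deg g<2d$, and $|g|=\delta|f|$ on the unit circle.

Take a controllable pair with characteristic polynomial $f+g$. Then $\det A=g(0)=\delta$. By Rouché's theorem, $f+g$ has no root in the closed unit disk. Its coefficients are nonnegative, so it has no root with $|\arg z|<\pi/n$. Its roots are therefore at distance at least $\sin(\pi/n)\ge2/n$ from $1$.

Choose $K_0$ so that $A-BK_0$ has characteristic polynomial $f$. Then $A-\theta BK_0$ has characteristic polynomial $f+(1-\theta)g$. By Rouché's theorem, it is stable when $\delta|1-\theta|<1$.

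Finally, $K_0(zI-A)^{-1}B=-g/(f+g)$. At $z=0$ this gives $K_0A^{-1}B=1$. As $z\to\infty$,

$$\frac g{f+g}=\frac q{p+q}+O(z^{-d-1}),$$

$$\frac q{p+q}=\frac{(z+\dots+z^d)/d-1}{z^{d+1}-1}=\frac1d\sum_{j=1}^dz^{-j}+O(z^{-d-1}).$$

Comparing coefficients gives the rest of (5). ∎

*Proof of Theorem 2.* By continuity, some $t\in(0,1-1/N)$ satisfies $\delta|1-t\lambda_i|<1$ for all $i\ge2$. For the agent of Lemma 4, all matrices $A-t\lambda_iBK_0$ are stable. They remain stable when $tK_0$ is replaced by a sufficiently close gain. Lemma 3 supplies such a gain from a noninvasive design, and Lemma 1 applies. ∎

**Remark 4.** Put $\tau=1-1/N$ with $N\ge2$. Suppose the eigenvalues are real, $\lambda_2\le\dots\le\lambda_M$, and $\tau(\lambda_2+\lambda_M)\le2$. Then $\beta_m(N)=(1-\tau\lambda_2)^m=\beta_1(N)^m$. A direct sum of $m$ copies of the construction shows that Theorem 1 is sharp for every $m$ on these graphs. In particular, on an acyclic graph, where $\lambda_2=\dots=\lambda_M=1$, the supremum of $|\det A|$ under the assumptions of Theorem 1 is exactly $N^m$.

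### C. A Bound for All Horizons

The order of the agents in Theorem 2 grows with $N$. For agents of fixed order, a long horizon achieves much less.

**Theorem 3.** There is an absolute constant $C_0$ with the following property. Let $m=1$, and suppose all eigenvalues of $A$ are at distance at least $\eta\in(0,1]$ from $1$. If a design with horizon $N$ synchronizes the agents, then

$$|\det A|\,\beta_1(N_*)<1,\qquad N_*=C_0\,n^3\min\{\log 2N,\ n\log(2n/\eta)\}.$$

In particular, $|\det A|<N_*$ on every graph satisfying (4).

By the proof of Theorem 1, it suffices to show $S\le N_*$. We already know that $1\le S\le N$, so we assume $N>2n$ throughout. Since $Z=1$, equation (3) gives $\sum v_k=S\ge\sum v_k^2$. Thus $v$ must be spread over at least $S$ steps. We show that optimality and closed-loop stability limit this spread.

Let $a(w)=\det(I-wA)=\sum_{j=0}^na_jw^j$. A change of state coordinates leaves $H$ unchanged, so we use controllable canonical form. There is then a scalar sequence $y$, with $y_k=0$ for $k<0$ and $y_0=1$, such that

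$$\xi_k={\rm col}(y_{k-1},\dots,y_{k-n}),\qquad v_k=\sum_{j=0}^na_jy_{k-j}.$$

For $0\le k<N$, write

$$h_k={\rm col}(v_k,Q^{1/2}\xi_k)=\sum_{j=0}^np_jy_{k-j},$$

where the vector $p_j$ has first entry $a_j$. Put $b=\sum_j\|p_j\|\ge1$. Primes denote the same quantities for another input sequence $v'$. The equation $Hv=SE$ says that, for every $v'$,

$$\sum_{k<N}h_k^{\rm T}h_k'+\xi_N^{\rm T}Q_N\xi_N'=Sv_0'.\tag{9}$$

In particular, $\sum_k\|h_k\|^2\le S$.

We record two consequences. First, let $y'$ be a unit pulse at time $j$, where $1\le j\le N-n-1$. Then (9) gives $\sum_{l=-n}^n\phi_ly_{j+l}=0$, with $\phi_l=\sum_{i-i'=l}p_i^{\rm T}p_{i'}$. Hence

$$\sum_{l=-n}^n\phi_lh_{k+l}=0\qquad(n+1\le k\le N-n-1).\tag{10}$$

Here $\phi_{-l}=\phi_l$, $\sum_l|\phi_l|\le b^2$, and $\sum_l\phi_l=\|\sum_jp_j\|^2\ge a(1)^2>0$.

Second, identify sequences with power series in $w$. Let $\tilde a$ be a polynomial with $\tilde a(0)=1$, and suppose the coefficients of $\tilde ay$ up to order $n$ have modulus at most $c$, where $c\ge1$. By induction, the $k$th coefficient of $1/(\tilde ay)$ has modulus at most $(2c)^k$ for $k\le n$. Since $p=\tilde ah/(\tilde ay)$ modulo $w^{n+1}$,

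$$b\le\|\tilde a\|_1(n+1)^2\sqrt S\,(2c)^n.\tag{11}$$

We now prove three lemmas. The first replaces $N$ by an effective horizon $D$.

**Lemma 5.** There is an integer $D$ with $2n<D\le N$ and $\log D\le Cn\log(2S/\eta)$ such that the following holds. For some numbers $\theta_k\in[0,1]$, equal to $1$ when $D\le k<N-D$,

$$\Big\|\sum_{k<N}\theta_kh_k\Big\|\le\sqrt S.$$

Consequently, $\|\sum_kh_k\|\le3\sqrt{DS}$ and $S\le9D$.

*Proof.* Let $\ell=\lceil4n^2b^2/a(1)^2\rceil$ and $D=\min\{N,2(n+\ell)\}$. If $\alpha_1,\dots,\alpha_n$ are the eigenvalues of $A$, then

$$\frac{\|a\|_1}{|a(1)|}\le\prod_j\frac{1+|\alpha_j|}{|1-\alpha_j|}\le(3/\eta)^n.$$

Thus (11), with $\tilde a=a$ and $c=\sqrt S$, gives the bound on $\log D$.

If $D=N$, take $\theta=0$. Otherwise let $\theta_k$ vanish for $k\le n$ and for $k\ge N-n$, equal $1$ for $n+\ell\le k\le N-n-\ell$, and be linear in between. Multiply (10) by $\theta_k$ and sum over $k$. This gives

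$$\Big(\sum_l\phi_l\Big)\sum_k\theta_kh_k=-\sum_kh_k\sum_{l=1}^n\phi_l(\theta_{k+l}-2\theta_k+\theta_{k-l}).$$

The sequence $\theta$ is a signed sum of four ramps of slope $1/\ell$. Therefore $\sum_k|\theta_{k+l}-2\theta_k+\theta_{k-l}|\le4l^2/\ell$. The right side has norm at most $4n^2b^2\sqrt S/\ell\le a(1)^2\sqrt S$, which proves the inequality in the lemma.

At most $2D$ of the numbers $\theta_0,\dots,\theta_{N-1}$ differ from $1$. Hence $\|\sum_kh_k\|\le\sqrt S+\sqrt{2DS}\le3\sqrt{DS}$. The first entry of $\sum_kh_k$ is $S$, so $S\le9D$. ∎

The next lemma is where closed-loop stability enters.

**Lemma 6.** We have $b\le D^{Cn}$, and $\|\xi_k\|\le D^{Cn}$ for $k\le D$.

*Proof.* Let $k<N$. Since $K=L$, equations (2) and (3) give

$$SK\xi_k=\Big(\sum_{j<N}Q^{1/2}\xi_j\Big)^{\rm T}Q^{1/2}\xi_k+\xi_N^{\rm T}Q_N\xi_k.$$

By Lemma 5, the first term has modulus at most $3S\sqrt D$. For the second, apply (9) with $v'$ equal to $v$ delayed by $N-k$ steps. Then $v_0'=0$ and $\xi_N'=\xi_k$, so Cauchy–Schwarz gives $|\xi_N^{\rm T}Q_N\xi_k|\le S$. Hence $|K\xi_k|\le4\sqrt D$.

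By Lemma 1,

$$\tilde a(w):=\det\big(I-w(A-\lambda_2BK)\big)=\prod_{j=1}^n(1-z_jw),\qquad |z_j|<1.$$

In canonical form, the $k$th coefficient of $\tilde ay$ is $v_k+\lambda_2K\xi_k$. Its modulus is at most $\sqrt S+8\sqrt D\le11\sqrt D$. The coefficients of $1/\tilde a$ are dominated by those of $(1-w)^{-n}$, so $|y_k|\le11\sqrt D\,(k+1)^n$. This gives the bound on $\xi_k$. The bound on $b$ follows from (11), since $\|\tilde a\|_1\le2^n$ and $S\le9D$. ∎

The third lemma shows that most of the cost is incurred early.

**Lemma 7.** The sum $\Sigma=\sum_{k<N}\min(k+1,D)\|h_k\|^2$ satisfies $\Sigma\le Cn^2S\log D$.

*Proof.* Put $W_T=\sum_{k=T}^{N-1}\|h_k\|^2$, so that $\Sigma=\sum_{T=0}^{D-1}W_T$. For $\sigma>0$, let $H_T(\sigma)$ be the matrix of the quadratic form

$$\sum_{k<T}\|h_k'\|^2+\sigma\|\xi_T'\|^2$$

in the variables $v_0',\dots,v_{T-1}'$. Let $S_T(\sigma)$ be the minimum of this form subject to $v_0'=1$. By time invariance, deleting the first row and column of $H_T(\sigma)$ gives $H_{T-1}(\sigma)$. Hence

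$$S_T(\sigma)=\det H_T(\sigma)/\det H_{T-1}(\sigma),\qquad \det H_0(\sigma):=1.$$

Choose $\gamma=nb^2\ge1$ and $\epsilon=1/\sum_{T=1}^D\|\xi_T\|^2\le1$. We claim that, for $1\le T\le D-n$,

$$S_T(\epsilon)\le S-W_T+\epsilon\|\xi_T\|^2,\qquad S\le S_T(\gamma).$$

The first inequality follows by inserting $v$. For the second, continue the minimizer for $S_T(\gamma)$ with $y_k'=0$ for $k\ge T$. Then $\xi_N'=0$. At most $n$ further vectors $h_k'$ are nonzero, and each has norm at most $b\|\xi_T'\|$. The total cost over $N$ steps is therefore at most $S_T(\gamma)$.

Using $1-x\le-\log x$, we obtain

$$\frac{W_T-\epsilon\|\xi_T\|^2}S\le\log\frac S{S_T(\epsilon)}\le\log\frac{S_T(\gamma)}{S_T(\epsilon)}.$$

Summing over $T$ gives

$$\sum_{T=1}^{D-n}W_T\le1+S\log\frac{\det H_{D-n}(\gamma)}{\det H_{D-n}(\epsilon)}\le1+nS\log\frac\gamma\epsilon.$$

The last step holds because the two matrices differ by a positive semidefinite matrix of rank at most $n$, and $H_{D-n}(\gamma)\le(\gamma/\epsilon)H_{D-n}(\epsilon)$. By Lemma 6, $\log(\gamma/\epsilon)\le Cn\log D$. Each of the remaining $n$ terms $W_T$ is at most $S$. ∎

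*Proof of Theorem 3.* We bound $\sum_{k<D}|v_k|$ by Hankel singular values, an idea used for impulse responses in [12]. For $s\in\{0,1\}$, let $q=\lfloor(D-1-s)/2\rfloor$ and form the matrix $[v_{i+j+s}]_{0\le i,j\le q}$.

Its squared Frobenius norm is at most $\Sigma$. By (10), its kernel contains the vector with entries $\phi_{-n},\dots,\phi_n$ in positions $j,\dots,j+2n$ and zeros elsewhere, for each $1\le j\le q-2n$. These vectors are independent, so the rank is at most $2n+1$. The sum of the moduli of the diagonal entries is at most the sum of the singular values, and hence at most $\sqrt{(2n+1)\Sigma}$.

The two diagonals together contain $v_0,\dots,v_{D-1}$. In addition, Cauchy–Schwarz gives $\sum_{k\ge\max(D,N-D)}|v_k|\le\sqrt\Sigma$. Lemma 5 now yields

$$S=\sum_kv_k\le\sqrt S+2\sqrt{(2n+1)\Sigma}+\sqrt\Sigma.$$

By Lemma 7, it follows that $S\le Cn^3\log D$.

Since $D\le N$, we get $S\le Cn^3\log2N$. By Lemma 5, we also get $S\le\kappa\log(2S/\eta)$ with $\kappa=Cn^4$. The inequality $\log S\le S/(2\kappa)+\log2\kappa$ then gives

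$$S\le2\kappa\log(4\kappa/\eta)\le Cn^4\log(2n/\eta).$$

Thus $S\le N_*$ for a suitable $C_0$. Under (4), we have $\beta_1(N_*)\ge1/N_*$ as in Corollary 1, which gives the last assertion. ∎

**Corollary 2.** Let $m=1$, and let $\mathcal G$ satisfy (4).

(a) If $1$ is not an eigenvalue of $A$, every synchronizing design has $N>\frac12\exp\big(|\det A|/(C_0n^3)\big)$.

(b) For every $\rho>1$ there is an $n_0$, depending only on $\rho$, such that no design synchronizes agents of order $n\ge n_0$ whose eigenvalues all have modulus at least $\rho$.

(c) Let $\mathcal G$ be acyclic and $n$ even. Among agents of order $n$ with eigenvalues at distance at least $2/n$ from $1$, the supremum of $|\det A|$ over all synchronizing designs lies between $n/2+1$ and $Cn^4\log n$.

*Proof.* Part (a) uses the first term of the minimum in Theorem 3. For (b), compare $|\det A|\ge\rho^n$ with the second term, taking $\eta=\min(1,\rho-1)$. Part (c) combines Theorem 3 with Theorem 2 for $N=n/2+1$. ∎

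## V. CASE STUDIES

### A. An Unstable Oscillator

Let

$$A=\begin{bmatrix}0&-\delta\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad\delta>1,$$

and let $\mathcal G$ be acyclic. Pole placement gives a relative-state consensus protocol for every $\delta$. For $\delta=3/2$, the RHC scheme also succeeds. Take $N=2$, $R=6$ and

$$Q=\begin{bmatrix}1&-9\\-9&82\end{bmatrix},\qquad Q_N=\begin{bmatrix}57&-42\\-42&31\end{bmatrix}.$$

Solving Problem 1 gives $K=L=[-0.3,\ -0.6]$. The matrix $A-BK$ has the stable characteristic polynomial $z^2-0.3z+0.9$.

By Corollary 1, no weights work with $N=2$ once $\delta\ge2$, and none work with $N\le100$ when $\delta=100$. By Theorem 3, no weights work with any horizon once $\delta$ exceeds an absolute constant.

### B. An Agent with an Integrator

The assumption on the eigenvalue $1$ cannot be removed. Let $\delta\ge1$, and take a controllable single-input pair with characteristic polynomial $(z-1)(z^2+\delta)$. Choose $K$ so that $A-BK$ has the stable characteristic polynomial $z^3-z^2/2-1/4$. Comparing traces and determinants gives $KB=1/2$ and $t:=KA^{-1}B=1-1/(4\delta)$.

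Let $\omega$ be the row with $\omega A=\omega$ and $\omega B=1$. Put

$$F_2=t\omega-KA^{-1},\qquad F_1=K-F_2,\qquad S=4\delta.$$

Then $F_1B=1/2$, $F_2B=0$ and $F_2AB=t-1/2>0$. By (8), there are $Q,Q_N>0$ with $B^{\rm T}Q=SF_1$ and $(AB)^{\rm T}Q_N=SF_2$. For $N=2$ and $R=1$, equation (3) holds with $v={\rm col}(1,0)$. Moreover,

$$F_1A+F_2A^2=K=F_1+F_2.$$

This design synchronizes the agents on every acyclic graph with horizon two, although $\det A=\delta$ can be arbitrarily large.

## VI. CONCLUSIONS

For agents with common weights and no eigenvalue at $1$, a noninvasive design with held neighbor states confines the coupling parameter of the You–Xie condition to $[0,1-1/N]$. For one input, the resulting determinant bound is sharp for every $N\ge2$ and every digraph with a spanning tree. For single-input agents we also proved a bound that is independent of the horizon.

Three questions remain open: sharpness for several inputs on general graphs, a multi-input version of Theorem 3, and the correct exponent of $n$ in Corollary 2(c).
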